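# Hypothesis Testing in Sparse Finite Mixture of Regressions: A Short Proof of Asymptotic Normality and Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khalili and Vidyashankar (2018) select a sparse finite mixture of regressions on one half of a sample and test its coefficients on the other half. Their main theorem says that, for any consistent selector, the refitted estimator is asymptotically normal and the family-wise error rate is asymptotically at most the nominal level. This note gives a simpler, self-contained proof. Error control follows from one inclusion of events, which shows that the error rate tends to zero. Normality follows from a second-order comparison of the log-likelihood with a quadratic, and no result on maximum likelihood asymptotics is quoted. The proof uses only part of the original assumptions. A misplaced inverse in the printed limiting covariance is also corrected.

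KEY WORDS: Asymptotic normality, Data splitting, Family-wise error rate, Maximum likelihood, Model selection consistency.

## 1 INTRODUCTION

Finite mixture of regression (FMR) models describe a population made up of unobserved subgroups, each with its own relationship between a response and a vector of covariates (McLachlan and Peel, 2000). Often only a few covariates matter in each subgroup, and these can be selected by regularization (Khalili and Chen, 2007). Any test that follows then concerns a model chosen from the data.

Khalili and Vidyashankar (2018), henceforth KV, treat this problem by data splitting. Their Theorem 1 asserts asymptotic normality of the refitted estimator and asymptotic control of the family-wise error rate (FWER). For normality, they condition on correct selection, remove the conditioning by independence, and invoke the limit theory of the maximum likelihood estimator (MLE). That theory is recorded in their Lemma 1(i), and rests on Chanda (1954), White (1982) and a third-order expansion. For the FWER, they apply a conditional Bonferroni bound to the p-values. We know of no other proof of their theorem.

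The Bonferroni argument goes back to work on linear models by Wasserman and Roeder (2009) and Meinshausen et al. (2009). It is needed there because the selector may retain inactive covariates, even in the limit. A consistent selector retains none with probability tending to one, and then *no true null hypothesis is tested at all*.

The principle that a consistent selector may be replaced by the true model in a pointwise limit is due to Pötscher (1991, Lemma 1), which is the closest earlier work; see also Leeb and Pötscher (2005) and Zhao et al. (2017). The likelihood argument below also has classical sources. That third derivatives are dispensable has long been known (Le Cam, 1970). Comparing an estimator with the maximizer of a quadratic is the method of Pollard (1984, Chapter VII) and van der Vaart (1998, proof of Theorem 5.23). Negligibility of the largest summand is familiar from proofs of local asymptotic normality, and one-sided bounds on the logarithm were used for mixtures by Gassiat (2002).

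The contributions of this note are these:

1. The FWER assertion is proved in two lines, without conditioning, independence of the two halves, or any property of the p-values. The same argument covers multiple splits.

2. The normality assertion is proved from first principles. A single remainder bound gives the existence, rate and limit law of the MLE. The likelihood equations, third derivatives and misspecified sub-models do not appear.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2 DEFINITIONS AND NOTATION

Let $Z=(X,Y)$ with $X\in\mathbb R^d$. In an FMR model of known order $K$, the conditional density of $Y$ given $X=x$ is

$$
f(y;x,\Psi)=\sum_{j=1}^K\pi_j\,h\big(y;\,g(\beta_{j0}+x^\top\beta_j),\,\phi_j\big).
$$

Here $h$ is a parametric density, $g$ is a known link, and $\Psi$ collects the free parameters. A sub-model is specified by its *active predictor set*, the set of pairs $(j,l)$, $1\le j\le K$, $1\le l\le d$, for which $\beta_{jl}$ is not set to zero.

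The true sub-model $\mathcal M_0$ has active set $\mathcal S_0=\{(j,l):\beta^0_{jl}\ne0\}$, of size $q_0$, and parameter $\Psi_0$, of dimension $\kappa_0=q_0+3K-1$. Its Fisher information at $\Psi_0$ is denoted by $I$; in KV this is $I_1(\Psi_0)$. The data are $n$ independent copies of $Z$, and $P$ and $E$ refer to the true distribution.

**Definition 1** *A selector $T_n$, mapping samples to sub-models, is* consistent *if $P(T_n=\mathcal M_0)\to1$ as the sample size grows.*

A mixture likelihood can be unbounded, so the term MLE needs a precise meaning. Like KV (Lemma 1(i)), we use it for a consistent maximizer.

**Definition 2** *An estimator in $\mathcal M_0$ is an* MLE *if it converges in probability to $\Psi_0$ and, with probability tending to one, maximizes the log-likelihood over some fixed neighborhood of $\Psi_0$. The neighborhood may be the whole parameter space.*

The existence of an MLE is proved below. Remark 2 in Appendix B shows that the definition also includes global maximizers over compact sets and the consistent roots of the classical theory.

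## 3 HYPOTHESIS TESTING AFTER CONSISTENT MODEL SELECTION

### 3.1 A single split

Split the sample, independently of the observed values, into $\mathcal D_{1n}$ and $\mathcal D_{2n}$, where $N=|\mathcal D_{2n}|$ satisfies $N/n\to1/2$. Applying $T_n$ to $\mathcal D_{1n}$ gives an active set $\widehat{\mathcal S}$ of size $\hat q_n$. For each sub-model, fix a likelihood estimator based on $\mathcal D_{2n}$. The one for $\mathcal M_0$, written $\overline\Psi_{n,0}$, is an MLE, and nothing is required of the others. Let $\overline\Psi_n$ be the estimator for the selected sub-model.

To match dimensions, let $\Psi_0(\hat q_n)$ list the true values of the parameters of the selected sub-model, with zeros for selected inactive coefficients. Let $\mathcal W$ be a fixed $m\times\kappa_0$ matrix and $\mathcal W_n$ an $m\times(\hat q_n+3K-1)$ matrix. As in KV, $\mathcal W_n=\mathcal W$ whenever $\hat q_n=q_0$.

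For $(j,l)\in\widehat{\mathcal S}$, the hypothesis $H_{0,jl}:\beta_{jl}=0$ is rejected if its student-type p-value $p_{jl}$, computed from $\mathcal D_{2n}$, is at most $\alpha/\hat q_n$. The set of false rejections is

$$
\mathcal E_n=\big\{(j,l)\in\widehat{\mathcal S}\setminus\mathcal S_0:\ p_{jl}\le\alpha/\hat q_n\big\}. \tag{1}
$$

**Theorem 1** *Suppose that $T_n$ is consistent, that $\alpha\in(0,1)$, and that conditions (C1)–(C3) of Appendix A hold, as they do under (RC1)–(RC5) of KV. Then an MLE exists. Whichever MLE is used, as $n\to\infty$:*

**(i) asymptotic normality:**

$$
\sqrt{\frac n2}\;\mathcal W_n\big(\overline\Psi_n-\Psi_0(\hat q_n)\big)\ \xrightarrow{d}\ \mathcal N_m\big(0,\ \mathcal W I^{-1}\mathcal W^\top\big);
$$

**(ii) FWER control:**

$$
P(\mathcal E_n\ne\emptyset)\ \le\ P(\widehat{\mathcal S}\ne\mathcal S_0)\ \longrightarrow\ 0,
$$

*and in particular $\limsup_nP(\mathcal E_n\neq\emptyset)\le\alpha$.*

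**Remark 1.** KV print the covariance in (i) as $[\mathcal WI\mathcal W^\top]^{-1}$. This equals $\mathcal WI^{-1}\mathcal W^\top$ when $\mathcal W$ is an orthogonal matrix, such as the identity, but it cannot be right in general. Doubling $\mathcal W_n$ and $\mathcal W$ preserves the hypotheses and multiplies the limiting covariance by four, whereas it divides the printed matrix by four.

### 3.2 Multiple splits

Repeat the split $B$ times with the same sizes, where $B$ is fixed, and call the selected sets $\widehat{\mathcal S}_1,\dots,\widehat{\mathcal S}_B$.

**Corollary 1** *If $T_n$ is consistent, then every procedure that rejects only hypotheses indexed by $\bigcup_b\widehat{\mathcal S}_b$ has FWER at most $B\,P(\widehat{\mathcal S}\ne\mathcal S_0)$, which tends to zero.*

The three aggregation rules in Theorem 3 of KV are all of this form, so their error control needs no inequality for combined p-values. KV state that theorem for a particular penalized selector. The consistency of that selector is their Proposition 1, a separate result that is neither used nor reproved here.

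## 4 SUMMARY AND CONCLUSION

Once the limit law of the MLE in the true model is available, both parts of the main theorem of KV can be read off on the event of correct selection. That limit law in turn needs only two dominated derivatives of the density and a nonsingular Fisher information.

The proof also shows what the theorem leaves open. Part (ii) would hold even if every selected hypothesis were rejected, so it says nothing about the calibration of the tests. Splitting and multiplicity adjustment matter when selection errors are not negligible, as in the weak-signal simulations of KV. Explaining their benefit there calls for finite-sample or uniform results, and pointwise limits do not supply these (Leeb and Pötscher, 2005).

## APPENDIX A: REGULARITY CONDITIONS

Let $f^*(z;\Psi)$ be the joint density of $Z$ in $\mathcal M_0$ with respect to a measure $\mu$. As in KV, the law of $X$ does not involve $\Psi$, and $\Psi_0$ is interior to the parameter space. The following are assumed on a closed ball of radius $\delta_0>0$ centered at $\Psi_0$.

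**(C1)** The set $\{z:f^*(z;\Psi)>0\}$ is the same for all $\Psi$.

**(C2)** For almost every $z$, the map $\Psi\mapsto f^*(z;\Psi)$ is twice continuously differentiable. Its first and second partial derivatives are bounded in absolute value by $\mu$-integrable functions $M_1(z)$ and $M_2(z)$.

**(C3)** The matrix $I=E(ss^\top)$, where $s=\nabla\log f^*(Z;\Psi_0)$, is finite and positive definite.

Condition (C1) is contained in (RC1) of KV, (C2) in (RC2) and (RC4), and (C3) in (RC5). Theorem 1 does not use (RC3), the third-derivative bound in (RC4), or any condition on a sub-model other than $\mathcal M_0$.

## APPENDIX B: PROOFS

The only analytic ingredient concerns the fixed model $\mathcal M_0$. It is stated first and proved after the theorem.

**Lemma 1** *Under (C1)–(C3) an MLE exists, and every MLE satisfies $\sqrt N(\overline\Psi_{n,0}-\Psi_0)\xrightarrow{d}\mathcal N_{\kappa_0}(0,I^{-1})$.*

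**Proof of Theorem 1.** Let $\Omega_n=\{\widehat{\mathcal S}=\mathcal S_0\}$. By consistency, $P(\Omega_n)\to1$.

**(i) asymptotic normality:** On $\Omega_n$, the statistic in (i) equals $\sqrt{n/2}\,\mathcal W(\overline\Psi_{n,0}-\Psi_0)$. The difference between the two therefore tends to zero in probability. Lemma 1 and Slutsky's theorem give the claim.

**(ii) FWER control:** By (1), $\mathcal E_n\subseteq\widehat{\mathcal S}\setminus\mathcal S_0$, which is empty on $\Omega_n$. Hence $P(\mathcal E_n\neq\emptyset)\le P(\Omega_n^c)\to0$. ■

**Proof of Corollary 1.** A false rejection requires $\widehat{\mathcal S}_b\ne\mathcal S_0$ for some $b$, and each $\widehat{\mathcal S}_b$ has the law of $\widehat{\mathcal S}$. ■

**Proof of Lemma 1.** Let $Z_1,\dots,Z_N$ be the observations in $\mathcal D_{2n}$, and let $\mathbb P_N$ denote the average over them. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\lambda>0$ for the least eigenvalue of $I$. For $|t|\le\delta_0$, put

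$$
r_t(z)=\frac{f^*(z;\Psi_0+t)}{f^*(z;\Psi_0)},\qquad L(t)=\mathbb P_N\log r_t,\qquad Q(t)=t^\top\mathbb P_Ns-\tfrac12t^\top It .
$$

The density of $X$ cancels in $r_t$, so maximizing the log-likelihood is the same as maximizing $L$.

At $t=0$, the function $\log r_t$ has gradient $s$ and Hessian $-A$, where $A=ss^\top-\nabla^2r_t|_{t=0}$. By (C1) and (C2), the identity $Er_t=1$ can be differentiated twice under the expectation. This gives $Es=0$ and $EA=I$. By (C2) and (C3), the function

$$
G=|s|^2+\kappa_0M_2/f^*(\cdot\,;\Psi_0)
$$

has finite expectation, and it bounds each of $|s|^2$, $\|A\|$ and $\|\nabla^2r_t\|$.

**Step 1: (A remainder bound).** Define $R_t$ by $R_0=0$ and

$$
\log r_t=t^\top s-\tfrac12t^\top At+|t|^2R_t .
$$

For almost every $z$, Taylor's theorem shows that $R_t$ is continuous in $t$, including at $t=0$. Applied to $r_t$, it also gives $|r_t-1-t^\top s|\le|t|^2G/2$. Consequently

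$$
\Big|\,|t|^2R_t-\{\log r_t-(r_t-1)\}\Big|\le|t|^2G. \tag{2}
$$

The term in braces is never positive, so $R_t\le G$ always. If $|t|^2G\le1/9$, then $|r_t-1|\le\frac76|t|\sqrt G<\frac12$. The term in braces is then at least $-(r_t-1)^2\ge-2|t|^2G$, and (2) gives $R_t\ge-3G$.

For $0\le\delta\le\delta_0$, set

$$
H_\delta=\min\Big\{3G,\ \sup_{|t|\le\delta}|R_t|\Big\},\qquad \varepsilon_N(\delta)=\mathbb P_NH_\delta+\|\mathbb P_NA-I\| .
$$

Averaging the two bounds on $R_t$ shows that, for all $|t|\le\delta$,

$$
L(t)\le Q(t)+\varepsilon_N(\delta)|t|^2, \tag{3}
$$

$$
L(t)\ge Q(t)-\varepsilon_N(\delta)|t|^2\quad\text{provided that } |t|^2\max_{i\le N}G(Z_i)\le\tfrac19. \tag{4}
$$

The law of large numbers gives $\varepsilon_N(\delta)\xrightarrow{p}EH_\delta$ for fixed $\delta$, and dominated convergence gives $EH_\delta\to0$ as $\delta\downarrow0$. Since $\varepsilon_N$ is nondecreasing in $\delta$, it follows that $\varepsilon_N(\delta_N)\xrightarrow{p}0$ whenever $\delta_N\xrightarrow{p}0$.

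**Step 2: (Existence).** Fix $\delta>0$ with $EH_\delta<\lambda/4$, and let $\hat t$ be a measurable maximizer of the continuous function $L$ on $\{|t|\le\delta\}$. With probability tending to one, (3) yields

$$
0=L(0)\le L(\hat t)\le|\hat t|\,|\mathbb P_Ns|-\tfrac\lambda4|\hat t|^2 ,
$$

so that $|\hat t|\le4|\mathbb P_Ns|/\lambda$. Since $\mathbb P_Ns\xrightarrow{p}0$, the estimator $\Psi_0+\hat t$ is an MLE.

**Step 3: (Limit law).** Now let $\Psi_0+\hat t$ be any MLE, and let $u=I^{-1}\mathbb P_Ns$ be the maximizer of $Q$. The central limit theorem gives $\sqrt N\,u\xrightarrow{d}\mathcal N_{\kappa_0}(0,I^{-1})$. For every $\eta>0$,

$$
P\Big(\max_{i\le N}G(Z_i)>\eta N\Big)\le N\,P(G>\eta N)\le\eta^{-1}E\big[G\,\mathbf 1_{\{G>\eta N\}}\big]\to0 .
$$

Hence $|u|^2\max_iG(Z_i)\xrightarrow{p}0$.

Put $\delta_N=\max(|\hat t|,|u|)$ and $\varepsilon=\varepsilon_N(\delta_N)$, so that $\varepsilon\xrightarrow{p}0$. With probability tending to one, (3) applies at $\hat t$, (4) applies at $u$, and $L(u)\le L(\hat t)$. On this event,

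$$
\tfrac\lambda2|\hat t-u|^2\le Q(u)-Q(\hat t)\le\varepsilon\big(|\hat t|^2+|u|^2\big)\le\varepsilon\big(2|\hat t-u|^2+3|u|^2\big).
$$

Thus $(\lambda/2-2\varepsilon)\,N|\hat t-u|^2\le3\varepsilon N|u|^2=o_p(1)$. It follows that $\sqrt N\,\hat t=\sqrt N\,u+o_p(1)$, which proves the lemma. ■

**Remark 2.** Two other common meanings of "MLE" fall under Definition 2. Neither fact is used above.

**(a) Global maximizers over compact sets.** Let $\mathcal K$ be a compact neighborhood of $\Psi_0$, interior to the parameter space and containing no relabelled copy of $\Psi_0$. Suppose that the model is identifiable up to relabelling, as in (RC1), and that (C2) holds near each point of $\mathcal K$. Then any maximizer over $\mathcal K$ is consistent, by the covering argument of Wald (1949).

Indeed, for $t_1\ne0$ with $\Psi_0+t_1\in\mathcal K$, the Cauchy–Schwarz inequality gives $E\sqrt{r_{t_1}}<1$. The bound $M_1$ and dominated convergence give an open ball $V$ about $t_1$ with $\rho=E\sup_{t\in V}\sqrt{r_t}<1$. By Markov's inequality, $P(\sup_VL\ge0)\le\rho^N\to0$. Finitely many such balls cover the part of $\mathcal K-\Psi_0$ outside any open ball about $0$, while a maximizer has $L\ge0$.

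**(b) Consistent roots.** Suppose, as in the classical theory, that the third derivatives of $\log f^*$ are bounded near $\Psi_0$ by some $M_3$ with $EM_3<\infty$. Then $\nabla^2L(t)=-\mathbb P_NA+O(|t|\,\mathbb P_NM_3)$. With probability tending to one, $L$ is therefore concave on a small fixed ball. Every consistent root of the likelihood equations is then an MLE.

## References

Chanda, K. C. (1954). A note on the consistency and maxima of the roots of likelihood equations. *Biometrika 41*, 56–61.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 38*, 897–906.

Khalili, A. and J. Chen (2007). Variable selection in finite mixture of regression models. *Journal of the American Statistical Association 102*, 1025–1038.

Khalili, A. and A. N. Vidyashankar (2018). Hypothesis testing in finite mixture of regressions: Sparsity and model selection uncertainty. Manuscript dated May 8, 2018.

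Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *The Annals of Mathematical Statistics 41*, 802–828.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: Facts and fiction. *Econometric Theory 21*, 21–59.

McLachlan, G. J. and D. Peel (2000). *Finite Mixture Models*. Wiley.

Meinshausen, N., L. Meier, and P. Bühlmann (2009). p-values for high-dimensional regression. *Journal of the American Statistical Association 104*, 1671–1681.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Pötscher, B. M. (1991). Effects of model selection on inference. *Econometric Theory 7*, 163–185.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics 20*, 595–601.

Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. *The Annals of Statistics 37*, 2178–2201.

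White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica 50*, 1–25.

Zhao, S., A. Shojaie, and D. Witten (2017). In defense of the indefensible: A very naïve approach to high-dimensional inference. arXiv:1705.05543.
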